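# A Short Proof of the Optimality of Likelihood Based Watermark Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Li and Zhang (2025) showed that a test weighted by next token probabilities is most powerful for detecting the exponential minimum sampling watermark. We give a self-contained proof that consists of one volume formula and one inequality. Once a text and the key coordinates it selects are fixed, the keys that generate the text form a box, and the test statistic is an increasing function of its volume. No conditional distribution under the alternative has to be derived. We also obtain their error bounds for the randomization test in a few lines, in a stronger finite-sample form. Like the original proof, ours compares tests based on the text and the selected coordinates. We show that this restriction is necessary, and we bound the worst-case gain from lifting it.

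## 1 INTRODUCTION

A large language model (LLM) can mark its output by sampling tokens with the help of a secret key. Anyone who holds the key can later test whether a text depends on it. Short texts carry little evidence, so it matters that the test uses this evidence well.

For the exponential minimum sampling (EMS) scheme of Aaronson (2023), Li et al. (2025) studied a statistic that weights each token according to its next token probability (NTP). Their main result, Theorem 2, says that the resulting test is most powerful. Their argument conditions on the generated text and has four steps:

1. Convert the keys into exponential variables and find the law of their minimum.
2. Use the fact that this law is unchanged by conditioning on the winning token.
3. Multiply the conditional densities over positions, which requires independence given the entire text.
4. Form the likelihood ratio and run the Neyman–Pearson argument.

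In this study, we fix a candidate text *before* the key is drawn and ask which keys produce it. All NTPs are then constants, and all key coordinates remain independent uniforms. Steps 1–3 are replaced by multiplying the side lengths of a box, and step 4 takes one line.

### 1.1 Related Works and Contributions

The weighted score appears in Fernandez et al. (2023), who derive it from the conditional beta law of the selected coordinate and the Neyman–Pearson lemma. Kuditipudi et al. (2024, Lemma C.1) record an equivalent one-token law. The closest calculation to ours is in the proof of Proposition 1 of Ma (2026). It finds the one-token density by fixing the winning coordinate and bounding the others, and it is the case $n=1$ of our volume formula. Li et al. (2024b, Section 2.2) express the likelihood of the whole key through the event that the decoder reproduces the text. Our final inequality is that of Neyman and Pearson (1933).

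We claim none of these ingredients as new. The simplification comes from applying the volume calculation to the whole text and using it to compare powers directly. Relative to Li et al. (2025) and Fernandez et al. (2023), this removes the distributional lemma altogether. Relative to a proof assembled from Ma's calculation, the saving is smaller: there is no need to chain one-token laws along an adaptively generated text.

For randomization tests, validity by exchangeability is classical (see Phipson and Smyth, 2010), and Li et al. (2024a) state it for watermarks. Kim and Schrab (2023) reduce consistency to a comparison with a single resampled statistic. We use the same reduction in quantitative form. Domingo-Enrich et al. (2025) obtain finite-sample power bounds by comparing quantiles. Finally, Li et al. (2024b) and Chai and Wang (2026) observe that discarding the unselected coordinates loses information.

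Our contributions are the following:

- We give a short proof of the optimality theorem, both for each text and on average over texts; see Theorem 2.
- We prove the error bounds for the randomization test without empirical quantiles or the Dvoretzky–Kiefer–Wolfowitz inequality; see Theorem 1.
- We show what survives when competing tests may read the whole key; see Example 1 and Proposition 1.

Section 2 sets up the problem and treats the randomization test. Section 3 concerns optimality, and Section 4 concludes. All proofs are in Appendix A. Theorems 1 and 2 are numbered as in Li et al. (2025).

## 2 WATERMARK DETECTION

### 2.1 Problem Setups

Fix a vocabulary $[V]=\{1,\dots,V\}$ with $V\ge2$, a prompt, a length $n$ and a level $\alpha\in(0,1)$. The key $\xi=(\xi_{ik})_{i\le n,\,k\le V}$ has independent $\mathrm{Unif}(0,1)$ entries. For a string $y\in[V]^n$, let $\mu_i$ be the model's next token distribution after the prompt and $y_{1:i-1}$. Write

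$$p_i=\mu_i(y_i),\qquad u_i=\xi_{i,y_i},\qquad u=(u_1,\dots,u_n).$$

We call the $u_i$ the *selected coordinates*. Dependence on $y$ is suppressed in this notation.

EMS generates its text $G=G(\xi)$ from left to right. Having produced $y_{1:i-1}$, it outputs

$$\arg\max_{k:\,\mu_i(k)>0}\ \frac{\log \xi_{ik}}{\mu_i(k)}. \tag{1}$$

Ties have probability zero. Given $\xi$ and a text $\widetilde y$, the detector tests

$$H_0:\ \widetilde y\text{ is independent of }\xi\qquad\text{against}\qquad H_a:\ \widetilde y=G(\xi).$$

A test is a measurable function $\delta(\xi,y)\in[0,1]$, the probability of rejecting $H_0$. The law of $\widetilde y$ under $H_0$ is arbitrary. Hence $\delta$ has level $\alpha$ exactly when $\mathbb E\,\delta(\xi,y)\le\alpha$ for every fixed $y$.

We call $\delta$ *pivotal* if, for each $y$, it depends on $\xi$ only through $u$. It may depend on the text, the prompt and the model in any way.

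### 2.2 Error Bounds for Randomization Tests

Let $\phi$ be any real statistic, and draw $T$ fresh keys $\xi^{(1)},\dots,\xi^{(T)}$, independently of each other and of $(\xi,\widetilde y)$. Put $\phi_0=\phi(\xi,\widetilde y)$, $\phi_t=\phi(\xi^{(t)},\widetilde y)$, and

$$\mathsf p_T=\frac{1+\#\{t\ge1:\phi_t\ge\phi_0\}}{T+1},\qquad r=\lfloor (T+1)\alpha\rfloor .$$

The test rejects when $\mathsf p_T\le\alpha$. Let $\mathsf E_\xi$ and $\mathrm{Sd}_\xi$ be the mean and standard deviation of $\phi_0$ given $\widetilde y$. Define $\mathsf E_{\xi'}$ and $\mathrm{Sd}_{\xi'}$ in the same way for $\phi_1$.

**Theorem 1.**

(i) Under $H_0$, we have $P(\mathsf p_T\le\alpha)\le r/(T+1)\le\alpha$. The first inequality is an equality if $\phi_0,\dots,\phi_T$ are almost surely distinct.

(ii) If $r\ge1$ and $\mathsf E_\xi>\mathsf E_{\xi'}$, then

$$P(\mathsf p_T>\alpha\mid\widetilde y)\ \le\ \frac2\alpha\cdot\frac{\mathrm{Sd}_\xi^2+\mathrm{Sd}_{\xi'}^2}{(\mathsf E_\xi-\mathsf E_{\xi'})^2}. \tag{2}$$

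**Remark 1.** Li et al. (2025) assume that $\mathsf E_{\xi'}=0$ and that both standard deviations are $o(\mathsf E_\xi)$, with $\mathsf E_\xi>0$ understood. For $T>2/\epsilon-1$, they obtain power at least $1-C_1e^{-2T\epsilon^2}+o(1)$ for some constant $C_1$.

Under these assumptions, (2) gives power $1-o(1)$ whenever $r\ge1$, which is automatic if $\epsilon\le2\alpha$. If $r=0$, the test never rejects; then $T<1/\alpha$, and their bound holds trivially with $C_1=e^{2\epsilon^2/\alpha}$. Their equality in part (i) tacitly excludes ties, since it can fail for a constant statistic.

## 3 METHODOLOGY

### 3.1 Likelihood Ratio Test

Call $y$ *regular* if $0<\prod_i p_i<1$. For regular $y$, the test of Li et al. (2025) is

$$\psi=\mathbf 1\{L>q_{1-\alpha}\},\qquad L=\frac1n\sum_{i=1}^n w_i(\log u_i+1),\qquad w_i=\frac{1-p_i}{p_i}.$$

Here $q_{1-\alpha}$ is the $1-\alpha$ quantile of $n^{-1}\sum_iw_i(1-e_i)$, for independent $\mathrm{Exp}(1)$ variables $e_i$. For other strings $L$ is undefined or identically zero, and we set $\psi=\alpha$.

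**Theorem 2.** The test $\psi$ has size exactly $\alpha$. For every pivotal test $\delta$ of level $\alpha$ and every string $y$,

$$\mathbb E\big[\psi(\xi,y)\,\mathbf 1\{G=y\}\big]\ \ge\ \mathbb E\big[\delta(\xi,y)\,\mathbf 1\{G=y\}\big]. \tag{3}$$

Consequently, $\psi$ is at least as powerful as $\delta$, both conditionally on the generated text and unconditionally.

**Remark 2.** This covers everything established in Theorem 2 of Li et al. (2025). Their statement speaks of all tests, but the densities $f_0$ and $f_1$ in their proof are those of $(-\log u_i)_{i\le n}$ given the text. Their comparison is therefore among pivotal tests, conditionally on the text. Example 1 shows that the statement is false for arbitrary functions of the whole key.

### 3.2 General Weights

The conditional law from which the earlier proofs start is a by-product of ours. Together with (2), it gives a finite-sample form of Corollary 1 of Li et al. (2025).

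**Corollary 1.** Let $y$ be regular. Then $P(G=y)=\prod_ip_i$, and given $G=y$ the variables $-\log u_i$ are independent exponentials with means $p_i$. Suppose also that $r\ge1$, and that the weights $v_i\ge0$ are determined by $y$ and satisfy $\sum_iv_i(1-p_i)>0$. Under $H_a$, the randomization test based on $n^{-1}\sum_iv_i(\log u_i+1)$ satisfies

$$P(\mathsf p_T>\alpha\mid G=y)\le\frac{4\sum_iv_i^2}{\alpha\,\{\sum_iv_i(1-p_i)\}^2}.$$

### 3.3 Tests That Read the Whole Key

**Example 1.** Take $n=1$, $V=2$, $\mu_1=(1/2,1/2)$ and $\alpha=1/2$, so that $\psi=\mathbf 1\{u_1>1/2\}$. Under $H_a$, the selected coordinate is the larger of two uniforms, and $\psi$ has power $3/4$. The test $\mathbf 1\{G(\xi)=y\}$, which comes from the likelihood ratio of Li et al. (2024b), has size $1/2$ and power $1$.

For large vocabularies, however, a detector that knows only $p_1,\dots,p_n$ gains little from the other coordinates in the worst case.

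**Proposition 1.** Fix a string $y$, numbers $p_1,\dots,p_n\in(0,1]$ not all equal to one, and any test $\delta$ of level $\alpha$, pivotal or not. The conditional power $\beta=\mathbb E[\psi\mid G=y]$ is the same for all models that have these NTPs along $y$. For at least one such model,

$$\mathbb E[\delta\mid G=y]\ \le\ \beta+\frac12\sqrt{\prod_{i=1}^n\Big(1+\frac{w_i}{V-1}\Big)-1}.$$

For instance, if $n=10$, $V\ge10^5$ and all $p_i\ge0.1$, the last term is below $0.016$.

## 4 DISCUSSION

The proof explains the weights. Each rival token $k$ contributes a side of length $u_i^{\mu_i(k)/p_i}$ to the box, and these exponents sum to $(1-p_i)/p_i$. Redistributing probability among the rivals changes the shape of the box but not its volume. The power of a pivotal test depends only on the volume, whereas the test in Example 1 exploits the shape.

As in the original theorem, optimality here concerns unedited text and known NTPs. We have not revisited the results of Li et al. (2025) on estimated NTPs or on attacks.

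## A PROOFS OF THE MAIN RESULTS

***Proof of Theorem 1.*** (i) For $0\le t\le T$, let $R_t=\#\{s:\phi_s\ge\phi_t\}$. The test rejects exactly when $R_0\le r$. At most $r$ indices satisfy $R_t\le r$, because the one with the smallest $\phi_t$ counts all of them. Without ties, exactly $r$ indices do. Under $H_0$ the $\phi_t$ are exchangeable, so $(T+1)P(R_0\le r)=\mathbb E\,\#\{t:R_t\le r\}$. Both claims follow.

(ii) Condition on $\widetilde y$, which makes $\phi_0$ and $\phi_1$ independent. The test fails to reject exactly when at least $r$ of $\phi_1,\dots,\phi_T$ are at least $\phi_0$. Markov's inequality, followed by Chebyshev's inequality for $\phi_0-\phi_1$, gives

$$P(\mathsf p_T>\alpha\mid\widetilde y)\le\frac Tr\,P(\phi_1\ge\phi_0\mid\widetilde y)\le\frac Tr\cdot\frac{\mathrm{Sd}_\xi^2+\mathrm{Sd}_{\xi'}^2}{(\mathsf E_\xi-\mathsf E_{\xi'})^2}.$$

Finally, $T\alpha<r+1\le2r$. □

***Proof of Theorem 2.*** Fix a regular $y$, so that $\mu_i$, $p_i$ and $w_i$ are constants. The $-\log u_i$ are independent $\mathrm{Exp}(1)$ variables and some $w_i$ is positive. Thus $L$ has a continuous law with quantile $q_{1-\alpha}$, and $\mathbb E\psi=\alpha$.

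EMS generates $y$ exactly when, for every $i$, it answers the prefix $y_{1:i-1}$ with $y_i$. By (1), up to ties, this means

$$\xi_{ik}<u_i^{\mu_i(k)/p_i}\qquad\text{for all } i\text{ and all }k\ne y_i, \tag{A.1}$$

where the condition is vacuous if $\mu_i(k)=0$. Given $u$, this confines the remaining independent uniforms to a box. Its volume is

$$W:=P(G=y\mid u)=\prod_i\prod_{k\ne y_i}u_i^{\mu_i(k)/p_i}=\prod_iu_i^{w_i}=e^{\,nL-\sum_iw_i}. \tag{A.2}$$

Hence $\psi=\mathbf 1\{W>c\}$ for a constant $c>0$, and $(\psi-\delta)(W-c)\ge0$ because $0\le\delta\le1$. Both tests are functions of $u$, so

$$\mathbb E\big[(\psi-\delta)\mathbf 1\{G=y\}\big]=\mathbb E\big[(\psi-\delta)W\big]\ \ge\ c\,\mathbb E[\psi-\delta]\ \ge\ 0 .$$

This is (3). If $y$ is not regular, then $\psi=\alpha$ and the event $\{G=y\}$ is impossible or certain, so (3) is immediate. Dividing (3) by $P(G=y)$, when this is positive, compares the conditional powers. Summing (3) over $y$ compares the unconditional powers. □

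***Proof of Corollary 1.*** By (A.2), $P(G=y)=\mathbb EW=\prod_i(1+w_i)^{-1}=\prod_ip_i$. Given $G=y$, the vector $u$ therefore has density $\prod_ip_i^{-1}u_i^{1/p_i-1}$, which is the stated law. It follows that

$$\mathsf E_{\xi'}=0,\qquad n\mathsf E_\xi=\sum_iv_i(1-p_i),\qquad n^2\mathrm{Sd}_\xi^2=\sum_iv_i^2p_i^2\le\sum_iv_i^2=n^2\mathrm{Sd}_{\xi'}^2 .$$

Substituting into (2) gives the bound. □

***Proof of Proposition 1.*** Put $\pi=\prod_ip_i$, $M=V-1$ and $W_i=u_i^{w_i}$. By (A.2), every model with the given NTPs has $P(G=y)=\pi$ and $\beta=\mathbb E[\psi W]/\pi$. This proves the first claim.

For the second, we use the standard method of averaging over alternatives and bounding a second moment (see Ingster and Suslina, 2003). For each $\kappa=(\kappa_1,\dots,\kappa_n)$ with all $\kappa_i\ne y_i$, take a model with $\mu_i(y_i)=p_i$ and $\mu_i(\kappa_i)=1-p_i$. Call its output $G_\kappa$. By (A.1), the average of $\mathbf 1\{G_\kappa=y\}$ over these $M^n$ models is almost surely

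$$Z=\prod_iZ_i,\qquad Z_i=\frac1M\sum_{k\ne y_i}\mathbf 1\{\xi_{ik}<W_i\}.$$

Given $u$, the variables $MZ_i$ are independent $\mathrm{Binomial}(M,W_i)$. Since the $W_i$ are independent with means $p_i$, we have $\mathbb EZ=\mathbb EW=\pi$ and

$$\mathbb E\,\frac{Z^2}{W}=\prod_i\mathbb E\Big[W_i+\frac{1-W_i}{M}\Big]=\pi D,\qquad D:=\prod_i\Big(1+\frac{w_i}M\Big).$$

By the Cauchy–Schwarz inequality,

$$\mathbb E[\delta(Z-W)]=\mathbb E\big[(\delta-\tfrac12)(Z-W)\big]\le\frac12\sqrt{\mathbb EW\cdot\mathbb E\,\frac{(Z-W)^2}{W}}=\frac\pi2\sqrt{D-1}.$$

The pointwise inequality $(\psi-\delta)(W-c)\ge0$ holds whether or not $\delta$ is pivotal, so $\mathbb E[\delta W]\le\mathbb E[\psi W]=\pi\beta$. Therefore

$$\mathbb E[\delta Z]/\pi\le\beta+\tfrac12\sqrt{D-1}.$$

The left side is the average over $\kappa$ of $\mathbb E[\delta\mid G_\kappa=y]$, so at least one $\kappa$ satisfies the bound. □
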